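# On the simultaneous underestimation of conditional tail moments from heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How likely is the kernel estimator of the Regression Conditional Tail Moment to be too small at all orders at once? Let $k_n$ be the effective number of tail observations. For heavy-tailed losses, under smoothness and rate conditions, this probability is of exact order $(\log k_n)^{-3/8}$. The orders with finite variance and those with infinite variance each contribute a factor $(\log k_n)^{-3/16}$. Under an additional bias condition, and for an extrapolation range specified below, we also obtain the exact order for the Weissman type estimator.

## 1 Tail risk measures

Consider a loss $Y>0$ and a covariate $X\in\mathbb R^p$. For a level $\alpha\in(0,1)$ and an order $a>0$, El Methni, Gardes and Girard [2014] define
$$\mathrm{RVaR}(\alpha|x)=\inf\{y:\ \mathbb P(Y>y|X=x)\le\alpha\},$$
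$$\mathrm{RCTM}_a(\alpha|x)=\mathbb E\big(Y^a\,|\,Y>\mathrm{RVaR}(\alpha|x),\,X=x\big).$$
The usual tail risk measures are functions of these quantities. If the conditional tail index is $\gamma=\gamma(x)>0$, the moments are finite for $a<1/\gamma$. These authors prove that kernel estimators are jointly asymptotically Gaussian at finitely many orders below
$$a^*=1/(2\gamma).$$

In risk management, underestimation is the dangerous error. Since the tail moments form a whole family, one may hope that an underestimate at one order comes with a conservative estimate at another. Our first goal is to find the probability that this fails, so that **every order is underestimated by the same sample**. Our second goal is to find how extrapolation changes this probability.

The estimation results we know of concern fixed orders; see also Goegebeur et al. [2022]. Gösgens et al. [2026] study one-sided errors for the tail index. Such results do not determine the probability above, which we have not found discussed. It turns out to be governed by the orders on both sides of $a^*$, where the variance becomes infinite.

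The closest work concerns random polynomials without real zeros. Dembo et al. [2002] reduced that problem to the stationary Gaussian process with covariance $\operatorname{sech}(t/2)$, and Ghosal and Mukherjee [2024] extended the reduction to finite variance. Both papers obtain logarithmic asymptotics. The persistence exponent $3/16$ of this process was found by Poplavskyi and Schehr [2018] and established rigorously by FitzGerald et al. [2022]. Similar covariances occur in tests for gamma mixtures, see Liu et al. [2003].

We take the value $3/16$ from this literature, and we follow Dembo et al. in combining strong approximation with Slepian's inequality. Lemmas 1, 4 and 5 below allow us to lose only constant factors.

## 2 Estimators and asymptotic results

**Estimators.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, and fix $x$. The estimators of El Methni et al. [2014] are built from
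$$\hat\varphi_a(y)=\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)Y_i^a\,\mathbb I\{Y_i>y\}\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)$$
by setting
$$\widehat{\mathrm{RVaR}}(\alpha|x)=\inf\{y:\hat\varphi_0(y)<\alpha\},\qquad \widehat{\mathrm{RCTM}}_a(\alpha|x)=\frac1\alpha\,\hat\varphi_a\big(\widehat{\mathrm{RVaR}}(\alpha|x)\big).$$

**Assumptions.**

**(A.1)** The conditional distributions of $Y$ are continuous. For large $y$,
$$\mathrm{RVaR}(1/y|x)=c(x)\,y^{\gamma}\exp\int_1^y\frac{\varepsilon(u)}u\,du,$$
where $c(x)>0$, $\gamma>0$ and $\varepsilon(u)\to0$ as $u\to\infty$.

**(A.2)** $X$ has a density which is continuous and positive at $x$. The kernel $K$ is a bounded density vanishing outside the unit ball.

Given levels $\alpha_n$, put $k_n=nh_n^p\alpha_n$, $\varepsilon_n=\sup\{|\varepsilon(y)|:y\ge1/(2\alpha_n)\}$ and
$$\omega_n=\sup\left\{\frac{|\log\mathrm{RVaR}(v|x')-\log\mathrm{RVaR}(v|x)|}{\log(4\alpha_n/v)}:\ 0<v\le2\alpha_n,\ \|x'-x\|\le h_n\right\}.$$

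**(A.3)** $h_n\to0$, $k_n\to\infty$, and the sequences $\omega_n\sqrt{k_n}$, $\varepsilon_n(\log k_n)^3$ and $\alpha_n\log k_n$ are bounded.

Let $\mathcal A\subset(0,1/\gamma)$ be a fixed finite union of intervals. Set $\chi_1=1$ if $\mathcal A$ contains an interval $(a^*-\delta,a^*)$ with $\delta>0$, and $\chi_1=0$ otherwise. Define $\chi_2$ in the same way with $(a^*,a^*+\delta)$. We write $u_n\asymp v_n$ if $u_n/v_n$ eventually stays between two positive constants.

**Theorem 1.** *Under (A.1)–(A.3),*
$$\mathbb P\Big(\widehat{\mathrm{RCTM}}_a(\alpha_n|x)<\mathrm{RCTM}_a(\alpha_n|x)\ \text{ for all }a\in\mathcal A\Big)\asymp(\log k_n)^{-3(\chi_1+\chi_2)/16}.$$

**Role of the conditions.** The condition on $\omega_n$ allows a smoothing bias as large as the standard deviation. It involves the whole tail because the orders above $a^*$ are driven by the largest losses. The conditions on $\varepsilon_n$ and $\alpha_n$ only ask for logarithmic rates.

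**Corollary 1.** *Under (A.1)–(A.3), the probability of underestimating*

- *all orders in $(0,1/\gamma)$ is $\asymp(\log k_n)^{-3/8}$;*
- *all orders in $(0,a^*)$ is $\asymp(\log k_n)^{-3/16}$, and the same holds for $(a^*,1/\gamma)$;*
- *all orders in $(0,1/\gamma)$ outside a fixed neighbourhood of $a^*$ stays bounded away from zero.*

The exponents do not depend on $\gamma$, $K$ or $p$. We do not prove that the normalized probabilities converge.

The proof explains the symmetry between the two sides of $a^*$. Near $a^*$, the normalized error is close to $\int_0^{\log k_n}e^{-st}\,dW(t)$, where $s=1/2-a\gamma$ and $W$ is a Brownian motion. Small values of $t$ correspond to losses near the Value-at-Risk, and values near $\log k_n$ to the largest losses. Reversing $t$ exchanges the finite and infinite variance regimes.

## 3 Illustration on a Hall type model

Take $p=1$, assume (A.2), and let
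$$\mathbb P(Y>y|X=x)=\tfrac12\,y^{-1/\gamma(x)}\big(1+y^{-1/\gamma(x)}\big),\qquad y\ge1,$$
with $\gamma(\cdot)$ positive and Lipschitz. Then
$$\mathrm{RVaR}(v|x)=\Big(\frac{\sqrt{1+8v}-1}2\Big)^{-\gamma(x)},$$
so that $\varepsilon_n=O(\alpha_n)$ and $\omega_n=O(h_n\log(1/\alpha_n))$.

With $\alpha_n=h_n=n^{-3/10}$ we have $k_n=n^{2/5}$, and (A.3) holds. All orders in $(0,1/\gamma)$ are therefore underestimated with probability $\asymp(\log n)^{-3/8}$.

## 4 Extrapolation: underestimation by the Weissman type estimator

Let $\beta_n<\alpha_n$. El Methni et al. [2014] adapt the estimator of Weissman [1978] as follows:
$$\widehat{\mathrm{RCTM}}{}^W_a(\beta_n|x)=\widehat{\mathrm{RCTM}}_a(\alpha_n|x)\,(\alpha_n/\beta_n)^{a\hat\gamma}.$$
We take for $\hat\gamma$ the kernel Hill estimator of Daouia et al. [2011]. For fixed $J\ge2$ and $1\ge\tau_1>\dots>\tau_J>0$, it is
$$\hat\gamma=\sum_{j=2}^J\log\frac{\widehat{\mathrm{RVaR}}(\tau_j\alpha_n|x)}{\widehat{\mathrm{RVaR}}(\tau_1\alpha_n|x)}\Big/\sum_{j=2}^J\log\frac{\tau_1}{\tau_j}.$$
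Put
$$d_n=\log(\alpha_n/\beta_n),\qquad\lambda_n=\log\big(e+d_n/\sqrt{\log k_n}\big).$$

**Theorem 2.** *Assume (A.1)–(A.3), $\varepsilon_n\sqrt{k_n}=O(1)$, $d_n\to\infty$ and $d_n=O(\sqrt{k_n})$. Then*
$$\mathbb P\Big(\widehat{\mathrm{RCTM}}{}^W_a(\beta_n|x)<\mathrm{RCTM}_a(\beta_n|x)\ \text{ for all }a\in\mathcal A\Big)\asymp\Big(1+\frac{\log k_n}{d_n^2}\Big)^{-3\chi_1/16}\Big(\frac{\log k_n}{\lambda_n}\Big)^{-3\chi_2/16}.$$

At each fixed order below $a^*$, the error of $\hat\gamma$ dominates. One might then expect all orders to be underestimated together with a probability bounded away from zero. Theorem 2 shows that this is false whenever $\log d_n=o(\log k_n)$.

For instance, let $\mathcal A=(0,1/\gamma)$ and $d_n\asymp(\log k_n)^\vartheta$. The probability is of order
$$(\log k_n)^{-3(1-\vartheta)/8}\quad\text{if }0<\vartheta\le\tfrac12,\qquad\quad\Big(\frac{\log\log k_n}{\log k_n}\Big)^{3/16}\quad\text{if }\vartheta>\tfrac12.$$
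In the example of Section 3 with $\beta_n=1/n$, extrapolation thus raises it from $(\log n)^{-3/8}$ to $(\log\log n/\log n)^{3/16}$.

## 5 Proofs

### 5.1 Notation

We take $n$ large and drop it from the notation. The positive constants $c,C$ may change from line to line. They depend neither on $n$ nor on $a$, and the same holds for $O(\cdot)$.

Let $m$ be the number of covariates within distance $h$ of $x$. By (A.2) and Chebyshev's inequality, $m\asymp nh^p$ outside an event of probability $O(1/k)$, which is negligible in both theorems. We condition on such a value of $m$. All bounds are uniform in it.

Write these $m$ observations as $Y_j=\mathrm{RVaR}(V_j|X_j)$, with $V_j$ uniform and independent of $X_j$, and label them by increasing $V_j$. We may take $V_j=\Gamma_j/\Gamma_{m+1}$, where $(\Gamma_j)$ are the points of a unit Poisson process. The $X_j$ are then i.i.d. and independent of $(\Gamma_j)$, and we extend them to an infinite sequence.

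Let $w_j$ be $K((x-X_j)/h)$ divided by its mean. By (A.2), $0\le w_j\le C$ and $\sigma^2:=\mathbb Ew_j^2\in[1,C]$. Put
$$N(u)=\sum_{j\ge1}w_j\mathbb I\{\Gamma_j\le u\},\qquad M(u)=N(u)-u,\qquad\kappa=\alpha m\asymp k,\qquad L=\log\kappa.$$
Orders are parametrized by $b=a\gamma$ or by $s=1/2-b$. Define
$$\Lambda(s)=\kappa^{-s}\int_1^\kappa u^{-b-1}M(u)\,du,\qquad G(s)=\int_0^Le^{-st}\,dW(t),\qquad f(s)=1+\kappa^{-s}.$$

Let $S=\{1/2-a\gamma:a\in\mathcal A\}$. Fix $\delta\in(0,1/4]$ such that each of $(0,\delta]$ and $[-\delta,0)$ is contained in $S$ or disjoint from it. They are contained in $S$ when $\chi_1=1$ and $\chi_2=1$, respectively.

Take $d=1$ for Theorem 1 and $d=d_n$ for Theorem 2, and set
$$\lambda=\log(e+d/\sqrt L)\in[1,L/2],\qquad\Pi=(1+L/d^2)^{-3\chi_1/16}(L/\lambda)^{-3\chi_2/16}.$$
In both cases we must show that the probability is $\asymp\Pi$. Note that $\Pi\ge cL^{-3/8}$.

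### 5.2 Preliminary results

We use four published results.

**(R.1)** (Slepian [1962].) For a centered Gaussian vector $Z$ with given variances, $\mathbb P(Z\le z)$ is non-decreasing in the covariances. In particular, for a continuous centered Gaussian process with non-negative covariances, events of the form $\{Z\le\phi\text{ on }I\}$ are positively correlated.

**(R.2)** (Hargé [2004].) Let $Z$ be a centered Gaussian vector, $D$ a convex set of positive probability, and $\bar Z=\mathbb E(Z|Z\in D)$. Then $\mathbb E(\Phi(Z-\bar Z)|Z\in D)\le\mathbb E\Phi(Z)$ for every convex $\Phi$.

**(R.3)** (Sakhanenko [1985].) Independent centered variables $\xi_i$ can be coupled with independent centered Gaussian variables $\xi_i'$ of the same variances so that $\mathbb E\max_l|\sum_{i\le l}(\xi_i-\xi'_i)|^8\le C\sum_i\mathbb E\xi_i^8$, with $C$ absolute.

**(R.4)** (FitzGerald et al. [2022, Section 3.1].) A power series with independent standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $\sim c\,\epsilon^{3/8}$ as $\epsilon\to0$. Substituting $\tanh(t/2)$ for the variable shows that the centered stationary Gaussian process with covariance $\operatorname{sech}(t/2)$ is non-positive on $[0,T]$ with probability $\asymp e^{-3T/16}$, uniformly in $T\ge0$.

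We also need some elementary properties of $G$. Its covariances are positive, and $\check G(s)=e^{-sL}G(-s)$ has the same law as $G$. For $s,s'>0$,
$$\operatorname{Corr}(G(s),G(s'))=\frac{2\sqrt{ss'}}{s+s'}\cdot\frac{1-e^{-(s+s')L}}{\sqrt{(1-e^{-2sL})(1-e^{-2s'L})}}\ge\operatorname{sech}\Big(\frac12\log\frac s{s'}\Big),\tag{1}$$
with equality if $L=\infty$. Since $\operatorname{Var}G(s)\le1/(2s)$ and $\operatorname{Var}G'(s)\le1/(4s^3)$, we have, for all $L\le\infty$ and $s_0>0$,
$$\mathbb E\sup_{s\ge s_0}|G(s)|\le2s_0^{-1/2}.\tag{2}$$

On $\mathcal T=\{1/L\le|s|\le1/2\}$ we have $\operatorname{Var}G(s)\asymp f(s)^2/|s|$. Call the sets $\pm(2^{-i-1},2^{-i}]$ *cells*. For a compact $I\subset\mathcal T$ and a continuous $\phi\ge0$, let
$$\|\phi\|_I=\sum_{\text{cells }D}\ \sup_{s\in D\cap I}\sqrt{|s|}\,\frac{\phi(s)}{f(s)}.$$
The first lemma bounds the cost of moving the barrier, whatever the size of $I$.

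**Lemma 1.** $\mathbb P(G\le\phi\text{ on }I)\le e^{C\|\phi\|_I}\,\mathbb P(G\le0\text{ on }I)$.

*Proof.* By continuity we may assume that $I$ is finite. Let $Z=(G(s)/\sqrt{\operatorname{Var}G(s)})_{s\in I}$. Its covariance matrix $\Sigma$ is non-singular, with positive entries. By (1) and (2), applied to $G$ and $\check G$, the entries within a cell $D$ are at least $1/2$, and $\mathbb E\max_D|Z|\le c_0$ for an absolute constant $c_0$.

The function $\Psi(z)=\log\mathbb P(Z\le z)$ is smooth, and it is concave by Prékopa [1973]. Fix $z\ge0$ and let $\nu=\nabla\Psi(z)\ge0$. If $p_\Sigma$ is the density of $Z$, differentiating $\mathbb P(Z\le z)=\int_{y\le0}p_\Sigma(y+z)\,dy$ gives
$$\bar Z:=\mathbb E(Z|Z\le z)=-\Sigma\nu.$$
Hence $\bar Z\le-\nu(D)/2$ on $D$, where $\nu(D)=\sum_{s\in D\cap I}\nu_s$.

Suppose that $\nu(D)\ge4c_0+2$. By (R.2) and Markov's inequality, $\max_D|Z-\bar Z|\le2c_0$ with conditional probability at least $1/2$ given $Z\le z$. In that case $Z\le-1\le z-1$ on $D$. Together with concavity, this yields
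$$\Psi(z)-\log2\le\Psi(z-\mathbb I_D)\le\Psi(z)-\nu(D),$$
a contradiction.

Thus $\nu(D)<4c_0+2$ for every cell and every $z\ge0$. It remains to integrate $\nabla\Psi$ along the segment from $0$ to $\phi/\sqrt{\operatorname{Var}G}$. ∎

Write $\langle I\rangle=s_2/s_1$ if $I=[s_1,s_2]$, and $\langle\emptyset\rangle=1$.

**Lemma 2.** *Uniformly over compact intervals $I_1,I_2\subset[1/L,1/2]$, possibly empty,*
$$\mathbb P\big(G\le0\text{ on }I_1\cup(-I_2)\big)\asymp\big(\langle I_1\rangle\langle I_2\rangle\big)^{-3/16}.$$

*Proof.* First let $I_2=\emptyset$. The lower bound follows from (1), (R.1) and (R.4). For the upper bound, write
$$G_\infty(s):=\int_0^\infty e^{-st}dW(t)=G(s)+e^{-sL}\tilde G_\infty(s),$$
where $\tilde G_\infty$ is a copy of $G_\infty$ independent of $G$. By (2), $\sup_{s\ge1/L}|\tilde G_\infty(s)|\le4\sqrt L$ with probability at least $1/2$. Hence
$$\tfrac12\,\mathbb P(G\le0\text{ on }I_1)\le\mathbb P\big(G_\infty(s)\le4\sqrt Le^{-sL}\text{ on }I_1\big).$$
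This barrier has bounded norm, and the proof of Lemma 1 applies to $G_\infty$ on $I_1$. So (R.4) gives the upper bound. The case $I_1=\emptyset$ follows by using $\check G$.

For two intervals, the lower bound follows from (R.1). For the upper bound, put $\phi(s)=\sqrt2/(s\sqrt L)$, which has bounded norm on $[1/L,1/2]$. Splitting the integral at $L/2$,
$$\operatorname{Cov}(G(s),\check G(s'))=\int_0^Le^{-st-s'(L-t)}dt\le\frac{e^{-s'L/2}}s+\frac{e^{-sL/2}}{s'}\le\phi(s)\phi(s').$$
Let $\mathcal N_1,\mathcal N_2$ be standard Gaussian variables and $\tilde G$ a copy of $G$, independent of each other and of $G$. Consider the pairs
$$(G+\phi\mathcal N_1,\ \check G+\phi\mathcal N_2)\qquad\text{and}\qquad(G+\phi\mathcal N_1,\ \tilde G+\phi\mathcal N_1),$$
whose components are indexed by $I_1$ and $I_2$. They have the same marginal laws, and the second has larger cross-covariances. Apply (R.1), and then Lemma 1 conditionally on $\mathcal N_1$:
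$$\tfrac14\,\mathbb P\big(G\le0\text{ on }I_1\cup(-I_2)\big)\le\mathbb E\big(e^{C|\mathcal N_1|}\big)\,\mathbb P(G\le0\text{ on }I_1)\,\mathbb P(G\le0\text{ on }I_2).\qquad∎$$

**Lemma 3.** $\mathbb P(G\le Cd\text{ on }S)\ge c\,\Pi$.

*Proof.* By (R.1), we may cover $S$ by finitely many sets and multiply the probabilities. Let $s_0=\max(1/L,1/(2d^2))$. By Lemma 2, $G\le0$ holds

- on $\{\delta\le|s|\le1/2\}$ with probability at least $c$;
- on $[1/L,s_0]$ with probability at least $c(1+L/d^2)^{-3/16}$;
- on $[-1/2,-\lambda/L]$ with probability at least $c(L/\lambda)^{-3/16}$.

The second set is needed only if $\chi_1=1$, and the third only if $\chi_2=1$. By (2), $G\le Cd$ on $[s_0,1/2]$ with probability at least $1/2$.

It remains to treat $[-\lambda/L,1/L]$. If $d\ge\sqrt L$, integration by parts gives $|G|\le2e^\lambda\sup_{[0,L]}|W|$ there. This is at most $Cd$ with probability at least $1/2$. If $d<\sqrt L$, then $\lambda<2$. By scaling, $\mathbb P(G\le0\text{ on }[-2/L,1/L])$ does not depend on $L$, and it is positive by continuity and (R.1). ∎

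The next lemma couples $\Lambda$ with $G$. The coupling error depends on $G$, so it has to be controlled on the rare event itself.

**Lemma 4.** *On an extension of the probability space there are a Brownian motion $W$ and a random variable $A\ge1$ such that:*

*(i) $|M(u)|\le CA\sqrt u\,\min(u,\kappa/u)^{1/4}$ for $1\le u\le\kappa$;*

*(ii) $|b\Lambda(s)-\sigma G(s)|\le CAf(s)$ for $|s|<1/2$;*

*(iii) for all $c_1>0$ and $t\ge1$,*
$$\mathbb P\big(G\le c_1A(f+d)\text{ on }S\cap[-\delta,\delta],\ A\ge t\big)\le C(c_1)\,t^{-3}\,\Pi.$$

*Proof.* Let $q=\lceil\log_2\kappa\rceil$, $D_0=[0,1]$ and $D_j=(2^{j-1},2^j]$ for $1\le j\le q$. Apply (R.3) to the unit increments of $M$, independently in each block $D_j$, and interpolate by independent Brownian bridges. This gives a Brownian motion $B$ such that the increments of $(M,B)$ in different blocks are independent.

Measure increments from the left endpoint of $D_j$. Let $\Delta_j$ be the largest absolute increment of $M-\sigma B$ in $D_j$, and $2^{j/2}\rho_j$ that of $B$. Oscillations over unit intervals have bounded eighth moments, so $\mathbb E\Delta_j^8\le C2^j$. The $\rho_j$ have uniformly Gaussian tails. Define
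$$A_j=2^{-j/4}\Delta_j+\big(2^{-j/4}+2^{(j-q)/4}\big)\rho_j,\qquad A=1+\max_{0\le j\le q}A_j.$$
Then
$$\mathbb EA_j^8\le C(2^{-j}+2^{j-q}).\tag{3}$$
Summing over blocks gives, for $1\le u\le\kappa$,
$$|M(u)-\sigma B(u)|\le CAu^{1/4},\qquad|B(u)|\le CA\sqrt u\,\min(u,\kappa/u)^{1/4}.$$
This proves (i).

Set $W(t)=\int_{\kappa e^{-t}}^\kappa u^{-1/2}dB(u)$, so that $G(s)=\kappa^{-s}\int_1^\kappa u^{-b}dB(u)$. Replacing $M$ by $\sigma B$ changes $\Lambda(s)$ by at most
$$CA\int_1^\kappa(\kappa/u)^{-s}u^{-5/4}du\le CAf(s).$$
Moreover,
$$b\,\kappa^{-s}\int_1^\kappa u^{-b-1}B(u)\,du=G(s)+\kappa^{-s}B(1)-\kappa^{-1/2}B(\kappa).$$
This proves (ii).

For (iii), let $r\in\{1,2,4,\dots\}$ and $I=I_1\cup(-I_2)$, where
$$I_1=[1/L,\ \delta/(rd)^2],\qquad I_2=[2r\lambda/L,\ \delta/r^2].$$
We take $I_i$ empty if $\chi_i=0$ or if its endpoints are in the wrong order. Thus $I\subset S\cap[-\delta,\delta]$.

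On $-I_2$ we have $rd/\sqrt L\le re^\lambda\le e^{r\lambda}\le e^{|s|L/2}$, and so
$$\sqrt{|s|}\,rd/f(s)\le\sqrt{|s|L}\,e^{-|s|L/2}.$$
This has a bounded sum over cells. The other contributions to $\|r(f+d)\|_I$ are bounded geometric sums. Using Lemma 2 for the second inequality, we get
$$\|r(f+d)\|_I\le C,\qquad\mathbb P(G\le0\text{ on }I)\le Cr^{15/16}\,\Pi.\tag{4}$$

Let $\phi=2c_1r(f+d)$ and $E_r=\{G\le\phi\text{ on }I\}$. When $r\le A<2r$, the event in (iii) implies $E_r$. By Lemma 1 and (4), $\mathbb P(E_1)\le C\Pi$. When $r\ge2$, the inequality $A\ge r$ forces $A_j\ge r/2$ for some $j$.

Let $G_j$ be the contribution of $D_j\cap[1,\kappa]$ to the integral defining $G$. Integration by parts gives $|G_j|\le C\rho_jf$. Also, $G-G_j$ is independent of $(G_j,\rho_j,A_j)$. Since $\rho_j\le C$ with probability at least $1/2$, Lemma 1 and (4) give, for $y\ge0$,
$$\mathbb P(G-G_j\le\phi+yf\text{ on }I)\le2\,\mathbb P\big(G\le\phi+(y+C)f\text{ on }I\big)\le Ce^{Cy}r\,\Pi.$$
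Condition on block $j$ and take $y=C\rho_j$. By the Cauchy–Schwarz inequality and (3),
$$\mathbb P(E_r,\ A_j\ge r/2)\le Cr\,\Pi\ \mathbb E\big(e^{C\rho_j}\mathbb I\{A_j\ge r/2\}\big)\le Cr^{-3}\big(2^{-j/2}+2^{(j-q)/2}\big)\Pi.$$
Summing over $j$ and over $r>t/2$ proves (iii). ∎

For the lower bounds, we modify the Poisson process at both ends of $[0,\kappa]$.

**Lemma 5.** *Fix $0<\tau'<\tau\le1$. There are a constant $C_0$ and a function $\theta$ with $c\le\theta\le C$ having the following property. For all fixed $r>0$ and $z\in\mathbb R$, and $n$ large, with probability at least $c(r,z)\,\Pi$ we have $\Gamma_1>1$ and*
$$\Lambda(s)\le-r\kappa^{-s}+z\theta(s)+C_0d\quad\text{for all }s\in S,$$
$$\sup_{1\le u\le\tau'\kappa}|M(u)|\le C_0\sqrt\kappa,\qquad|M(\tau\kappa)-z\sqrt\kappa|\le C_0\sqrt\kappa.$$

*Proof.* By Lemmas 3 and 4(iii), the event $\{G\le Cd\text{ on }S,\ A\le t\}$ has probability at least $c\Pi$ for a large constant $t$. On this event, bound $\Lambda$ by Lemma 4(ii) when $b\ge1/8$. When $b<1/8$, Lemma 4(i) gives
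$$|\Lambda(s)|\le CA\int_1^\kappa(\kappa/u)^{1/4-s}\frac{du}u\le CA.$$
So there is a constant $C_1$ such that, with probability at least $c\Pi$,
$$\Lambda(s)\le C_1(\kappa^{-s}+d)\ \text{ on }S,\qquad|M(u)|\le C_1\min(u^{3/4},\sqrt\kappa)\ \text{ on }[1,\kappa].\tag{5}$$

Let $R=\exp(r+5C_1)$. Replace the weighted points in $[0,R]\cup(\tau'\kappa,\tau\kappa]$ by an independent copy. The resulting process $M^*$ has the law of $M$.

Let $\ell$ be the continuous function which is $0$ before $\tau'$, $1$ after $\tau$, and linear in between. Require that the copy has no point in $[0,R]$, and that
$$|M^*(u)-M^*(\tau'\kappa)-z\sqrt\kappa\,\ell(u/\kappa)|\le\sqrt\kappa\quad\text{on }[\tau'\kappa,\tau\kappa].$$
This event is independent of (5). Its probability is at least $c(r,z)$, by (R.3) and because Wiener measure has full support. On the intersection of the two events,
$$M^*(u)=M(u)-N(u\wedge R)+z\sqrt\kappa\,\ell(u/\kappa)+O(\sqrt\kappa)\,\mathbb I\{u>\tau'\kappa\},\tag{6}$$
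where the implied constant is at most $2C_1+1$. Since $N(R)\le\sqrt\kappa$ for large $n$, this gives the bounds on $M^*$.

Finally, $N\ge0$ and (5) give
$$\int_1^\kappa u^{-b-1}N(u\wedge R)\,du\ge\int_1^Ru^{-2}\big(u-C_1u^{3/4}\big)du\ge r+C_1.$$
Integrating (6) against $\kappa^{-s}u^{-b-1}$ yields the bound on $\Lambda$, with $\theta(s)=\int_{\tau'}^1v^{-b-1}\ell(v)\,dv$. ∎

It remains to relate the estimators to $\Lambda$. For $\zeta\in\{\alpha,\beta\}$, put
$$\hat\mu(s)=\frac{\widehat{\mathrm{RCTM}}_a(\alpha|x)}{\mathrm{RVaR}(\alpha|x)^a},\qquad\mu_\zeta(s)=\frac{\mathrm{RCTM}_a(\zeta|x)}{\mathrm{RVaR}(\zeta|x)^a}\ge1,\qquad\eta=\kappa^{-1/2}.$$

**Lemma 6.** *Let $\zeta=\alpha$, or let $\zeta=\beta$ under the assumptions of Theorem 2. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C/L$ on which:*

*(i) for $|s|\le1/4$, we have $\hat\mu\ge\mu_\zeta+b\eta(\Lambda-Cf)$, and the right-hand side lies in $(0,C]$;*

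*(ii) if $\Gamma_1>1$, then $\hat\mu\le\mu_\zeta+b\eta(\Lambda+Cf)$ for $|s|<1/2$;*

*(iii) for $\tau\in\{1,\tau_1,\dots,\tau_J\}$,*
$$\log\frac{\widehat{\mathrm{RVaR}}(\tau\alpha|x)}{\mathrm{RVaR}(\tau\alpha|x)}=\gamma\,\frac{M(\tau\kappa)}{\tau\kappa}+O(\eta).$$

*Proof.* Let $\Omega$ be the event on which

- $|\Gamma_{m+1}-m|+|\sum_{j\le m}w_j-m|\le\sqrt{mL}$;
- $|M(u)|\le L\sqrt u$ for $1\le u\le2\kappa$;
- $|M(u)-M(\tau\kappa)|\le\sqrt\kappa$ whenever $|u-\tau\kappa|\le2L\sqrt\kappa$, for each $\tau$ in (iii).

Chebyshev's and Doob's inequalities give $\mathbb P(\Omega^c)\le C/L$. For the second condition, we use $O(L)$ dyadic intervals, each contributing $O(L^{-2})$.

We now work on $\Omega$. Since $\alpha L=O(1)$,
$$\Gamma_{m+1}=m(1+O(\eta)),\qquad\hat\kappa:=\alpha\sum_{j\le m}w_j=\kappa(1+O(\eta)).$$
Let $\psi_\zeta(u)=\big(\mathrm{RVaR}(\zeta u/\kappa|x)/\mathrm{RVaR}(\zeta|x)\big)^{1/\gamma}$ and $\psi=\psi_\alpha$. By (A.1),
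$$-\frac{u\psi_\zeta'(u)}{\psi_\zeta(u)}=1+O(\varepsilon_n)\ \text{ a.e. on }(0,2\kappa],\qquad\psi_\zeta(u)=\frac\kappa u\big(1+O(\varepsilon_nL)\big)\ \text{ on }[1,2\kappa].\tag{7}$$
The rescaled losses are $y_j(\Gamma_j)$, where
$$y_j(u)=\big(\mathrm{RVaR}(u/\Gamma_{m+1}|X_j)/\mathrm{RVaR}(\alpha|x)\big)^{1/\gamma}.$$
Each $y_j$ is non-increasing. By (7) and $\omega_n=O(\eta)$,
$$|\log y_j(u)-\log\psi(u)|\le C\eta\log(2\kappa/u),\qquad0<u\le3\kappa/2.\tag{8}$$

*Quantiles.* Let $u_\pm=\tau\kappa-M(\tau\kappa)\pm C\sqrt\kappa$. For a large constant $C$ we have $N(u_-)<\tau\hat\kappa<N(u_+)$. By (8) and monotonicity, the weighted quantile of level $\tau\alpha$ of the rescaled losses lies between $\psi(u_+)e^{-C\eta}$ and $\psi(u_-)e^{C\eta}$. With (7), this proves (iii).

*Capped losses.* Put $u_j=\Gamma_j\vee1$. Let $\tilde y(v)$ be the weighted upper quantile function of the values $y_j(u_j)$, $j\le m$, and define
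$$\tilde\mu=\frac1\alpha\int_0^\alpha\tilde y(v)^b\,dv,\qquad\bar\mu_\zeta=\frac1\kappa\int_0^\kappa\psi_\zeta(u\vee1)^b\,du.$$
There are almost surely no ties. So $\widehat{\mathrm{RCTM}}_a(\alpha|x)$ differs from $\alpha^{-1}\int_0^\alpha\widehat{\mathrm{RVaR}}(v|x)^a\,dv$ only by omitting the observation at the quantile. Capping can only lower the losses, and it changes nothing if $\Gamma_1>1$. Therefore
$$\hat\mu\ge\tilde\mu-C/\kappa,\qquad\text{and}\qquad\hat\mu\le\tilde\mu\ \text{ if }\Gamma_1>1.\tag{9}$$
Also $\mu_\zeta=\kappa^{-1}\int_0^\kappa\psi_\zeta^b\ge\bar\mu_\zeta$. By (7), $\psi_\zeta(u)\le C\kappa u^{-7/6}$ on $(0,1)$, so
$$\mu_\zeta\le\bar\mu_\zeta+C\eta f\le C\qquad\text{for }|s|\le1/4.\tag{10}$$

*Linearization.* The quantile argument gives $\log\tilde y(\alpha)=O(L\eta)$. By (8), the total weight of the capped losses exceeding $1$ lies between $N(\kappa-C\sqrt\kappa)$ and $N(\kappa+C\sqrt\kappa)$. Their weighted proportion is thus $\tilde\alpha=\alpha(1+O(L\eta))$.

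For $v$ between $\tilde\alpha$ and $\alpha$, the value $\tilde y(v)$ lies between $1$ and $\tilde y(\alpha)$. With $H(y)=(y^b-1)_+/b$, it follows that
$$\frac{\tilde\mu-1}b=\frac1{\hat\kappa}\sum_{\Gamma_j\le3\kappa/2}w_jH(y_j(u_j))+O(L^2\eta^2).$$
For $1\le u\le3\kappa/2$, the mean value theorem in $\log y$, together with (7) and (8), gives
$$|H(y_j(u))-H(\psi(u))|+\eta H(\psi(u))\le C\eta\log\Big(\frac{2\kappa}u\Big)\Big(\frac\kappa u\Big)^b\le C\eta\Big(\frac\kappa u\Big)^{3/4}f(s).\tag{11}$$
Since $N(u)\le u+L\sqrt u$, integration by parts shows that $\sum_{\Gamma_j\le3\kappa/2}w_j(\kappa/u_j)^{3/4}\le C\kappa$. We may therefore replace $y_j$ by $\psi$ and $\hat\kappa$ by $\kappa$ at a cost $O(\eta f)$. Hence
$$\frac{\tilde\mu-\bar\mu_\alpha}b=\frac1\kappa\int_0^\kappa H(\psi(u\vee1))\,dM(u)+O(\eta f)=-\frac1\kappa\int_1^\kappa M(u)\,\psi(u)^{b-1}\psi'(u)\,du+O(\eta f).$$
By (7) and $|M(u)|\le L\sqrt u$, the last integral term equals $\eta\Lambda+O(\eta\,\varepsilon_nL^3f)$. Using (A.3), we obtain, for $\zeta=\alpha$,
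$$\tilde\mu=\bar\mu_\zeta+b\eta\big(\Lambda+O(f)\big),\qquad|s|<1/2.\tag{12}$$

Under the assumptions of Theorem 2, $\varepsilon_n=O(\eta)$. Then (8) and (11) also hold with $\psi_\beta$ in place of $y_j$. Thus $\bar\mu_\beta-\bar\mu_\alpha=O(b\eta f)$, and (12) holds for $\zeta=\beta$.

The inequalities in (i) and (ii) follow from (9), (10) and (12). Finally, $|\Lambda|\le L^2f$ on $\Omega$, so the right-hand side in (i) equals $\mu_\zeta+o(1)$ uniformly for $|s|\le1/4$. ∎

### 5.3 Proofs of the main results

Since $\mathbb P(\Omega^c)=o(\Pi)$, we may work on $\Omega$.

**Proof of Theorem 1.** Here $d=1$. If $\hat\mu<\mu_\alpha$ on $S$, Lemma 6(i) gives $\Lambda\le Cf$ on $S\cap[-\delta,\delta]$. By Lemma 4(ii), $G\le CAf$ on this set. Lemma 4(iii) with $t=1$ bounds the probability by $C\Pi$.

For the lower bound, apply Lemma 5 with $\tau'=1/2$, $\tau=1$, and $r$ equal to the constant $C$ of Lemma 6(ii). Choose $z<0$ such that $z\theta+C_0+r<0$ everywhere. With probability at least $c\Pi$ we then have $\Gamma_1>1$ and $\Lambda+rf<0$ on $S$. By Lemma 6(ii), $\hat\mu<\mu_\alpha$ on $S$. ∎

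Corollary 1 follows by reading off $\chi_1$ and $\chi_2$.

**Proof of Theorem 2.** Put
$$\bar\gamma=\frac1d\log\frac{\mathrm{RVaR}(\beta|x)}{\mathrm{RVaR}(\alpha|x)}=\gamma+O(\eta),\qquad\xi=\frac{\hat\gamma-\bar\gamma}{\gamma\eta}.$$
The order $a$ is underestimated if and only if
$$\hat\mu(s)\,e^{b\eta d\xi}<\mu_\beta(s).\tag{13}$$
By Lemma 6(iii), (A.1) and $\varepsilon_n=O(\eta)$,
$$\xi=\sum_{j=2}^J\Big(\frac{M(\tau_j\kappa)}{\tau_j\sqrt\kappa}-\frac{M(\tau_1\kappa)}{\tau_1\sqrt\kappa}\Big)\Big/\sum_{j=2}^J\log\frac{\tau_1}{\tau_j}+O(1).\tag{14}$$

*Upper bound.* Lemma 4(i) and (14) give $|\xi|\le CA$. For $|s|\le\delta$, let $U\in(0,C]$ be the lower bound on $\hat\mu$ in Lemma 6(i), with $\zeta=\beta$. Since $e^y\ge1+y$, inequality (13) implies $U(1+b\eta d\xi)<\mu_\beta$. Hence
$$\Lambda<Cf-Ud\xi\le CA(f+d)\quad\text{on }S\cap[-\delta,\delta].$$
By Lemma 4(ii) and (iii), this has probability at most $C\Pi$.

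*Lower bound.* Apply Lemma 5 with $\tau'=\tau_2$, $\tau=\tau_1$, and $r$ equal to the constant of Lemma 6(ii). On the event of that lemma, (14) gives $\xi\le C-cz$ for $z>0$, with constants independent of $z$. Fix $z$ so large that $\xi<-(C_0+1)$.

Since $d\to\infty$, for large $n$ we also have $\Lambda+rf\le(C_0+1)d$ on $S$. By Lemma 6(ii) and $\mu_\beta\ge1$,
$$\hat\mu\le\mu_\beta+b\eta d(C_0+1)\le\mu_\beta\,e^{b\eta d(C_0+1)}<\mu_\beta\,e^{-b\eta d\xi}\quad\text{on }S.$$
Thus (13) holds on all of $S$ with probability at least $c\Pi$. ∎
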